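# MIN–MAX CLASSIFIERS: EXACT VC DIMENSION AND OPTIMAL LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yang and Maragos proved that thresholded $k$-min–max functions of $d$ variables are PAC learnable, and bounded their Vapnik–Chervonenkis (VC) dimension by the number of available min terms. We determine this dimension exactly, for every $k$, once $d$ exceeds an absolute constant. It equals $2^k\binom dk$ for $k\le(2d+1)/3$, and takes exactly two further values as $k$ grows. For the class of all min–max classifiers it is $\max_j2^j\binom dj+2$, or one more when $d\equiv2\pmod 3$.

For all $d$ and $k$ we also give a proper learning algorithm whose sample size is optimal up to an absolute constant factor. Its cost per example is linear, rather than quadratic, in the number of min terms.

Pattern classification · Min–max functions · VC dimension · PAC learning · Sperner theory

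## 1. INTRODUCTION

A min–max classifier is obtained from a Boolean DNF formula by reading AND and OR as minimum and maximum on $[0,1]$ and comparing the result with an adjustable threshold. Yang and Maragos [1] introduced these classifiers and studied them in Valiant's *probably approximately correct* (PAC) model [2]. Their main result is that the class $\mathscr C^d_k$, in which each minimum has at most $k$ arguments, is learnable. They showed that its VC dimension is at most

$$D=\sum_{j=1}^k\binom{2d}j\le(2d)^{k+1},$$

and that a hypothesis consistent with $n$ examples can be found in time $O(nD^2)$. We know of no later improvement of these bounds.

In this paper we find the exact dimension. Put

$$r=\left\lfloor\frac{2d+1}3\right\rfloor,\qquad W=2^r\binom dr,\qquad \kappa=\begin{cases}2&\text{if }d\equiv2\pmod3,\\1&\text{otherwise.}\end{cases}$$

We prove that there is an absolute constant $d_0$ such that, for all $d\ge d_0$,

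$$VC(\mathscr C^d_k)=\begin{cases}2^k\binom dk&\text{if }1\le k\le r,\\ W+\kappa&\text{if }r<k<\lfloor4d/3\rfloor,\\ W+\kappa+1&\text{if }\lfloor4d/3\rfloor\le k\le2d.\end{cases}\tag{1}$$

Thus the bound $D$ has the right leading term for fixed $k$, but is exponentially too large when $k$ is proportional to $d$. For the unrestricted class it is $4^d-1$, whereas (1) is of order $3^d/\sqrt d$. The difficulty in (1) is the free threshold, since different labelings of one set may use different thresholds. The formula shows that this freedom adds nothing when $k\le r$, and adds one, two or three points afterwards.

Our second result is a *proper* learner, that is, one whose output lies in $\mathscr C^d_k$. It works for all $d$ and $k$, uses the optimal number of examples up to an absolute factor, and runs in time $O(nD)$.

Section 2 defines the classifiers, represents them by set inclusions, and reviews related work. Section 3 proves the upper bounds in (1), then the lower bounds, and then analyzes the learner. Section 4 concludes.

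## 2. MIN–MAX FUNCTIONS

### 2.1. *Definitions*

The $2d$ *literals* on $[0,1]^d$ are the variables $x_i$ and their complements $1-x_i$. The complement of a literal $l$ is written $l'$. A *term* is a nonempty set $T$ of literals, with value $T(x)=\min_{l\in T}l(x)$. As in [1], a term may contain a complementary pair. The class $\mathscr C^d_k$ consists of the predicates $P(f(x)\ge\theta)$, where $\theta\in[0,1]$ and $f$ is the maximum of a nonempty family of terms of size at most $k$. Taking $k=2d$ gives all min–max classifiers.

A labeling of a finite set is *realized* if some member of the class produces it. The set is *shattered* if every labeling is realized, and the VC dimension is the largest size of a shattered set.

A *face* is a possibly empty set of literals with no complementary pair. A *$j$-face* has size $j$. There are $N_j=2^j\binom dj$ of them, and

$$N_j/N_{j-1}=2(d-j+1)/j.\tag{2}$$

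Put $s=r+\kappa-1$. By (2), $N_j$ increases strictly up to $N_r=N_s=W$ and then decreases strictly. Note that $2d-s=\lfloor4d/3\rfloor$.

### 2.2. *Representation by faces*

Attach to each point $x$ the face

$$A_\theta(x)=\begin{cases}\{l:l(x)\ge\theta\}&\text{if }\theta>\frac12,\\ \{l:l(x)>1-\theta\}&\text{if }\theta\le\frac12.\end{cases}$$

For a term $T$ let $C_T=\{l:l'\notin T\}$, a set of $2d-|T|$ literals. Then

$$T(x)\ge\theta\iff\begin{cases}T\subseteq A_\theta(x)&\text{if }\theta>\frac12,\\ A_\theta(x)\subseteq C_T&\text{if }\theta\le\frac12.\end{cases}\tag{3}$$

A *configuration* $A$ of a finite set $S$ is the restriction to $S$ of some $A_\theta$. A labeling is *increasing* at $A$ if $y$ is positive whenever $x$ is positive and $A(x)\subseteq A(y)$. It is *decreasing* if its complement is increasing. By (3), thresholds above $\frac12$ give increasing labelings and the others give decreasing ones.

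The configurations of $S$ are totally ordered by pointwise inclusion. Along this order, the face of a point changes at most $d$ times. Hence there are at most $d|S|+1$ configurations.

**Lemma 1.** For any $\rho$ and $b$, at most $2bd+1$ configurations of $S$ place all but at most $b$ points on $\rho$-faces.

*Proof.* Take the first and the last such configuration. A point on a $\rho$-face in both does not move between them. At most $2b$ points remain, and each moves at most $d$ times. □

### 2.3. *Relations to other classifiers*

Thresholded minima of uncomplemented variables have VC dimension $d$ [1], and so do Boolean monomials for $d\ge2$ [3]. For fixed $k\ge2$, the enumeration of $k$-SAT functions in [4] implies that Boolean $k$-DNF has dimension $\binom dk+O(d)$. Real inputs therefore multiply the dimension asymptotically by $2^k$. For the related Sugeno classifiers, a lower bound of order $2^d/\sqrt d$ appears in [5].

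The description of min–max functions by three truth values, which underlies (3), is classical in fuzzy switching theory [6]. Antichains in the poset of faces belong to Sperner theory [7]. The new issue here is to control a whole chain of configurations at once.

## 3. PAC LEARNING

### 3.1. *Background*

A PAC learner receives independent examples from an unknown distribution, labeled by an unknown member of the class. With probability at least $1-\delta$ it must return a hypothesis of error at most $\varepsilon$. We assume $\varepsilon\le1/8$ and $\delta\le1/100$.

**Proposition 1** (Ehrenfeucht *et al.* [8]). Learning a class of VC dimension $v\ge2$ requires $\Omega((v+\log(1/\delta))/\varepsilon)$ examples.

Hanneke [9] attained this order by majority voting. For some classes, proper learners need an additional logarithmic factor [10]. We use the following result on the closure algorithm, stated with the two labels interchanged.

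**Proposition 2** (Darnstädt [11]; Hanneke [12]). Let a finite class of VC dimension $v$ contain the empty concept and the target, and be closed under unions. With probability at least $1-\delta$, its largest member that rejects all negative examples in a sample of size $n$ has error $O((v+\log(1/\delta))/n)$.

We also use three standard inequalities.

- *Sauer's lemma:* a class of VC dimension $v$ realizes at most $\sum_{i\le v}\binom mi$ labelings of $m$ points.
- *Hoeffding's inequality:* a binomial variable with $n$ trials deviates from its mean by at least $\eta n$, in a given direction, with probability at most $e^{-2\eta^2n}$.
- *Edge isoperimetry* [13]: any $v$ vertices of a hypercube span at most $\frac12v\log_2v$ edges.

In Sections 3.2–3.5, $d$ is sufficiently large unless we say otherwise. All implied constants are absolute, and all $o(1)$ terms are uniform in $k$.

### 3.2. *Antichains of faces*

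A uniformly random maximal chain contains a given $j$-face with probability $1/N_j$. So every antichain $\mathcal A$ satisfies the LYM inequality

$$\sum_{Y\in\mathcal A}1/N_{|Y|}\le1.\tag{4}$$

The *$j$-shadow* of $\mathcal A$ is the family of $j$-faces comparable with a member of $\mathcal A$. Adding to $\mathcal A$ all $j$-faces outside this shadow gives another antichain. Applying (4) to it yields the *shadow bound*: the $j$-shadow has at least $|\mathcal A|$ members if all sizes in $\mathcal A$ are at most $j$ and $j\le s$, or if all are at least $j$ and $j\ge r$.

**Lemma 2.** Let $\mathcal A$ and $\mathcal B$ be families of faces on two adjacent levels, with $1\le|\mathcal A|\le2^{d/7}$. If each member of $\mathcal A$ is comparable with at least $d/4$ members of $\mathcal B$, then $|\mathcal B|-|\mathcal A|\ge d/8$.

*Proof.* Regard faces as vertices of the $2d$-dimensional hypercube. If $|\mathcal B|<2|\mathcal A|$, edge isoperimetry gives $d|\mathcal A|/4\le\frac32|\mathcal A|\log_2(3|\mathcal A|)$. Then $3|\mathcal A|\ge2^{d/6}$, a contradiction. Hence $|\mathcal B|-|\mathcal A|\ge|\mathcal B|/2\ge d/8$. □

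The next lemma shows that expansion survives the deletion of all $k$-faces of one orthant.

**Lemma 3.** Let $2\le k\le r$, let $F$ be a $d$-face, and let $\mathcal U$ be the family of $k$-faces not contained in $F$. Write $\nabla\mathcal A$ for the members of $\mathcal U$ that contain a member of $\mathcal A$. Every nonempty antichain $\mathcal A$ of faces of size less than $k$ satisfies

$$|\nabla\mathcal A|-|\mathcal A|\ge\max\{d/8,\ |\mathcal A|/(2d)\}.$$

*Proof.* By the shadow bound we may assume that $\mathcal A$ consists of $(k-1)$-faces. Put $q=d-k+1$, so that $2q\ge k+1$ and $q\ge d/4$. Set $\gamma_0=1$, $\gamma_1=1/(k-1)$, and $\gamma_i=0$ for $i\ge2$.

A member of $\mathcal A$ with $i$ literals outside $F$ sends weight $1-\gamma_i$ to each of its $q$ extensions by a literal of $F$. It sends $1+\gamma_i$ to each of its $q$ other extensions. Faces inside $F$ receive nothing. A $k$-face with $i\ge1$ literals outside $F$ receives at most

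$$(k-i)(1-\gamma_i)+i(1+\gamma_{i-1})\le k+\frac2{k-1}.$$

Thus $|\nabla\mathcal A|/|\mathcal A|\ge2q/(k+2/(k-1))$. This is at least $(k+1)/(k+\frac12)\ge1+1/(2d)$ for $k\ge5$, and at least $2$ for $k\le4$. The bound $|\mathcal A|/(2d)$ follows.

It implies the bound $d/8$ when $|\mathcal A|>2^{d/7}$. Otherwise Lemma 2 applies, because every $(k-1)$-face has at least $q$ extensions in $\mathcal U$. □

**Lemma 4.** Let $\mathcal A$ be an antichain with $|\mathcal A|\ge W-u$. For some $\rho\in\{r,s\}$, at most $d^3u$ of its members have size different from $\rho$. If $u\le2\sqrt d$, all its members have size $\rho$.

*Proof.* By (2), $W/N_j\ge1+1/(2d)$ for $j\notin\{r,s\}$. By (4), at most $2du$ members have such a size. This proves the first assertion if $r=s$.

Suppose $s=r+1$. The inclusion graph between the two levels is $s$-regular, with $W$ vertices on each side. Signed permutations of the coordinates act transitively on its edges. In an $r$-face, two steps replace a literal by one on an unused coordinate, and four steps complement a literal. So the diameter is at most $4r+2\le4d$.

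We use the standard shortest-path argument for symmetric graphs (cf. [14]). Join each pair of vertices by a uniformly random shortest path. By symmetry, each edge carries an expected number of paths at most $\binom{2W}2\,4d/(sW)\le8dW/s$.

Let $\mathcal A_j$ denote the $j$-faces in $\mathcal A$, and let $X$ consist of $\mathcal A_r$ and its neighbors. Then $X$ misses $\mathcal A_s$, and the number of edges leaving $X$ is at most $s(W-|\mathcal A_s|-|\mathcal A_r|)\le s(2d+1)u$. Hence

$$|X|(2W-|X|)\le8d(2d+1)uW.$$

It follows that $\min(|\mathcal A_r|,|\mathcal A_s|)\le8d(2d+1)u$, which proves the first assertion.

Now let $u\le2\sqrt d$. Let $\mathcal A^-$ and $\mathcal A^+$ be the parts of $\mathcal A$ below and above level $\rho$. Each has at most $2^{d/7}$ members. If $\mathcal A^-\ne\emptyset$, choose $|\mathcal A^-|$ faces in its $(\rho-1)$-shadow and apply Lemma 2. This shows that its $\rho$-shadow has at least $|\mathcal A^-|+d/8$ members. The same holds for $\mathcal A^+$, using level $\rho+1$. The two $\rho$-shadows and $\mathcal A_\rho$ are pairwise disjoint. So if either part is nonempty, then $W\ge|\mathcal A|+d/8$, contradicting $u\le2\sqrt d$. □

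### 3.3. *VC dimension: upper bound for short terms*

We first dispose of low thresholds.

**Lemma 5.** Let $2\le k\le r$ and $\theta\le\frac12$. The members of $\mathscr C^d_k$ with threshold $\theta$ form a class of VC dimension at most $0.3N_k$.

*Proof.* Let $R$ be shattered. Each $x\in R$ has a term $T_x$ that reaches $\theta$ at $x$ and nowhere else in $R$. At least one literal of every complementary pair reaches $\theta$ at $x$. Enlarge $T_x$ to a set $L_x$ by adding one such literal on each coordinate that $T_x$ does not use. Then $T_x\subseteq L_y$ if and only if $x=y$.

Consider the points $x$ for which $T_x$ has complementary pairs on exactly a given set of $a$ coordinates. On the other $d-a$ coordinates, $L_x$ is a Boolean vector, and $T_x$ defines a multilinear polynomial of degree at most $k-2a$. The evaluation matrix is the identity, so these polynomials are linearly independent. Therefore

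$$|R|\le\sum_{2a+b\le k}\binom da\binom{d-a}b=\sum_{j=0}^kN_j\Pr[\mathrm{Bin}(j,\tfrac12)\le k-j].\tag{5}$$

For $j\ge3k/4$ the probability is at most $e^{-k/24}$. For $i\le7k/8$, (2) gives $N_i/N_{i-1}\ge(3k-2i)/i\ge10/7$. Hence $N_j\le0.7^{k/8-1}N_k$ for $j<3k/4$. So (5) is at most $(k+1)(e^{-k/24}+0.7^{k/8-1})N_k$, which suffices when $k$ exceeds an absolute constant. For each of the remaining values of $k$, (5) equals $(2^{-k}+o(1))N_k\le0.3N_k$. □

The next proof begins with the pigeonhole argument of [1, Theorem 2].

**Theorem 1.** If $k\le r$, no set of $N_k+1$ points is shattered by $\mathscr C^d_k$.

*Proof.* Let $|S|=N_k+1$. For each $k$-face $T$ choose a point $w_T\in S$ maximizing $T(x)$. Some $z\in S$ is never chosen. If $k=1$, no classifier accepts $z$ alone, so assume $k\ge2$.

Let $F$ be a $d$-face containing every literal with $l(z)>\frac12$, and define $\mathcal U$ and $\nabla$ as in Lemma 3. Put $m=|\mathcal U|=N_k-\binom dk\ge\frac34N_k$. Choose a set $S'\subseteq S$ of $m$ points that avoids $z$ and all $w_T$ with $T\subseteq F$. Label $z$ positive, label $S'$ uniformly at random, and label all other points negative. We show that this labeling is realized with probability $o(1)$.

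Consider first $\theta\le\frac12$. Since $0.3N_k\le0.4m$, Lemma 5 and the inequalities of Sauer and Hoeffding bound the probability by $e^{-m/50}$ for each configuration of $S'$. The total is at most $(dm+1)e^{-m/50}=o(1)$.

Suppose the labeling is realized with $\theta>\frac12$, and put $A=A_\theta$. Let $I$ be the family of $k$-faces that contain a term of the classifier and lie in $A(x)$ for some $x\in S$. If $T\in I$, then $T\subseteq A(w_T)$, so $w_T$ is positive and $T\not\subseteq F$. Since $z$ is positive and $A(z)\subseteq F$, this also forces $|A(z)|<k$. Thus:

(a) $|A(z)|<k$, and the labeling of $S'\cup\{z\}$ is increasing at $A$;

(b) for some $I\subseteq\mathcal U$, a point $x\in S'$ with $|A(x)|\ge k$ is positive exactly when $A(x)$ contains a member of $I$.

These conditions involve only a configuration $A$ of $S'\cup\{z\}$. Fix one for which they hold with probability $p>0$, and put $\lambda=\log_2(2/p)$. We claim that

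$$\lambda=\Omega(d),\qquad\#\{x\in S':|A(x)|\ne k\}=O(d^2\lambda).\tag{6}$$

*Step 1: comparable faces.* Take a maximal family of disjoint pairs of points of $S'$ whose faces are comparable or equal. If there are $\mu$ pairs, (a) gives $p\le(3/4)^\mu$. If $j$ points of $S'$ have faces containing $A(z)$, then $p\le2^{-j}$. Delete the points of both kinds, leaving a set $S''$ with $m-|S''|=O(\lambda)$. The faces of $S''$ are distinct, form an antichain, and do not contain $A(z)$.

*Step 2: small faces.* Let $\mathcal A$ be the family of faces of $S''$ of size less than $k$. Put $a=|\mathcal A|$ and $\mathcal N=\nabla(\mathcal A\cup\{A(z)\})$. No face of $S''$ contains a member of $\mathcal N$. By (b), the labeling of $S''$ is determined by $a$ labels together with $I\setminus\mathcal N$. Therefore

$$p\le2^{a+m-|\mathcal N|-|S''|},$$

and so $|\mathcal N|-a=O(\lambda)$. Lemma 3, applied to $\mathcal A$ if $a\ge1$ and to $\{A(z)\}$ otherwise, gives $|\mathcal N|-a\ge\max\{d/8,a/(2d)\}$. Hence $\lambda=\Omega(d)$ and $a=O(d\lambda)$.

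*Step 3: large faces.* Call $x\in S''$ *large* if $|A(x)|>k$. Take a maximal family of triples $(x,T,T^*)$ in which $x$ is large, $T$ and $T^*$ are distinct members of $\mathcal U$ inside $A(x)$, and no point or face is used twice. Suppose there are $\nu$ triples. All their faces lie outside $\mathcal N$.

The probability that fewer than $3\nu/8$ of their points are negative is at most $e^{-\nu/32}$. Otherwise $I$ misses both faces in at least $3\nu/8$ triples. At most a fraction $e^{-\nu/32}$ of the subsets of $\mathcal U\setminus\mathcal N$ have that property, since the mean number of such triples is $\nu/4$. Counting as in Step 2, and using $a\le|\mathcal N|$, gives

$$p\le\bigl(1+2^{m-|S''|}\bigr)e^{-\nu/32}.$$

Hence $\nu=O(\lambda)$.

Let $\mathcal K$ consist of the faces in the triples and all $k$-faces obtained from them by exchanging one literal. Then $|\mathcal K|=O(d^2\lambda)$. Let $x$ be a large point in no triple, and let $T\in\mathcal U$ lie in $A(x)$. As $k\ge2$, we can keep a literal of $T\setminus F$ and exchange another literal of $T$ for one in $A(x)\setminus T$. This gives a second member $T^*$ of $\mathcal U$ inside $A(x)$. By maximality, $T$ or $T^*$ occurs in a triple, so $T\in\mathcal K$.

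The labels of all such points $x$ are therefore determined by $I\cap\mathcal K$. If there are $h$ of them, then $p\le2^{|\mathcal K|-h}$, so $h=O(d^2\lambda)$. This proves (6).

By (6) and Lemma 1, only $O(d^3L)$ configurations have $\lambda\le L$. For an absolute constant $c>0$, the sum of $p$ over all configurations is thus at most

$$\sum_{L\ge cd}O(d^3L)\,2^{2-L}=o(1).$$

So some labeling is not realized. □

### 3.4. *VC dimension: upper bound for long terms*

**Theorem 2.** For every $k$, $VC(\mathscr C^d_k)\le W+\kappa+1$. If $k<2d-s$, then $VC(\mathscr C^d_k)\le W+\kappa$.

*Proof.* Put $(t,M)=(\kappa+1,\kappa)$ if $k<2d-s$, and $(t,M)=(\kappa+2,2\kappa)$ otherwise. The possible pairs are $(2,1)$, $(3,2)$ and $(4,4)$. Each satisfies

$$M2^t<\binom{2t}t.\tag{7}$$

Let $|S|=W+t$, and label $S$ uniformly at random.

*Step 1: reduction to windows.* For a configuration, let $\mu$ be the largest number of disjoint pairs of points with comparable or equal faces. The labeling is increasing or decreasing there with probability at most $2(3/4)^\mu$. Deleting the pairs leaves an antichain of at least $W-2\mu$ faces. By Lemmas 4 and 1, only $O(d^4L)$ configurations have $\mu\le L$. So the labeling is realized at a configuration with $\mu>\sqrt d$ with probability at most

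$$\sum_{L>\sqrt d}O(d^4L)(3/4)^L=o(1).$$

By Lemma 4, every remaining configuration has a *type* $\rho\in\{r,s\}$: all but at most $2\sqrt d$ points lie on distinct $\rho$-faces. For each type that occurs, its *window* consists of all configurations from the first to the last of that type. There are at most $\kappa$ windows.

Throughout a window, all but at most $4\sqrt d$ points stay on fixed, distinct $\rho$-faces. Call these points *anchors*. At most $4\sqrt d$ of the $\rho$-faces have no anchor.

*Step 2: labelings within a window.* At most $4\sqrt d(d+1)$ faces of size other than $\rho$ occur in the window. Each is comparable with at least $d/4$ faces of size $\rho$, and so with the faces of at least $d/5$ anchors. Call a labeling *generic* for the window if, for each such face, both labels appear among these anchors. This has probability $1-o(1)$, and it is preserved by complementing the labeling.

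A point $x$ occupies at most one $\rho$-face during the window. Denote that face by $\varphi(x)$, choosing an arbitrary $\rho$-face if there is none. If a generic labeling is increasing at a configuration $A$ of the window, there is a family $I$ of $\rho$-faces such that

$$x\text{ is positive}\iff|A(x)|>\rho,\ \text{ or }\ |A(x)|=\rho\text{ and }\varphi(x)\in I.\tag{8}$$

There is a set $Q\subseteq S$ of $2t$ points on which $\varphi$ takes at most $t$ values. To find it, choose a representative in each nonempty fiber of $\varphi$. Take $t$ points that are not representatives, add the representatives of their fibers, and fill up to $2t$ points arbitrarily.

There are at most $2^t$ choices of $I\cap\varphi(Q)$. For each choice, the positive subsets of $Q$ given by (8) form a chain as $A$ varies, so at most one of them has size $t$. Call a labeling of $Q$ *balanced* if it has $t$ positive points. We have shown that at most $2^t$ balanced labelings extend to generic labelings that are increasing somewhere in the window. By complementation, the same holds with "decreasing" in place of "increasing".

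*Step 3: low thresholds when $k<2d-s$.* Call a $\rho$-face $Y$ *isolated* if it has a positive anchor and, for every literal $l\notin Y$, the set $Y\cup\{l\}$ contains the face of a negative anchor. Every permitted term has $|C_T|>\rho$. By (3), an isolated face therefore prevents realization with $\theta\le\frac12$ throughout the window.

The *neighborhood* of $Y$ consists of $Y$ and the $O(d^2)$ faces obtained by exchanging one literal. Suppose that all of them have anchors. If $l'\in Y$, then $Y\cup\{l\}$ contains one $\rho$-face other than $Y$. For the other $2(d-\rho)$ literals $l\notin Y$, it contains $\rho$ such faces. These families are disjoint for different $l$. So $Y$ is isolated with probability

$$2^{-\rho-1}(1-2^{-\rho})^{2(d-\rho)}\ge2^{-d}.$$

Since $W\ge3^d/(d+1)$, a greedy choice gives $\Omega(3^d/d^5)$ disjoint, fully anchored neighborhoods. Their labels are independent, so an isolated face exists with probability $1-o(1)$.

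*Step 4: combining the windows.* At most $M$ pairs of a window and a direction (increasing or decreasing) remain. If there are two windows, their sets $Q$ have the same size. Uniform balanced labelings of the two sets then have the same distribution on the intersection, and can be coupled to agree there.

By Step 2, (7) and the union bound, some labeling of the union of the sets $Q$ has no generic extension that is monotone for any of the remaining pairs. Condition on this labeling. It fixes at most $16$ labels, so the exceptional events of Steps 1–3 still have probability $o(1)$. Any extension outside those events is not realized. □

### 3.5. *VC dimension: shattered sets*

**Theorem 3.** $\mathscr C^d_k$ shatters a set of the size given in (1). Moreover, $VC(\mathscr C^d_k)\ge N_{\min(k,r)}$ for every $d\ge1$.

*Proof.* We describe each point by a nondecreasing sequence of faces at stages $1,\dots,J$. Fix $1=\theta_0>\theta_1>\dots>\theta_J>\frac12$. A literal that first appears at stage $j$ receives a value in $(\theta_j,\theta_{j-1})$, and unused coordinates receive $\frac12$. Both $A_{\theta_j}$ and $A_{1-\theta_j}$ then equal stage $j$. The threshold $1$ gives the all-negative labeling. The other labelings come from two rules.

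(i) *An increasing labeling at a stage is realized if each positive point's face contains a nonempty face of size at most $k$ that belongs to a positive point.* Use those faces as terms, with threshold $\theta_j$.

(ii) *Let $k\ge2d-s$. If an increasing labeling at a stage is negative on all faces of size less than $s$, its complement is realized.* Use threshold $1-\theta_j$ and one term $T$ for each originally negative point. If that point's face has size at least $s$, let $C_T$ equal the face. Otherwise let $C_T$ be a set of $s$ literals that includes the face and a complementary pair. Such a set contains no face of size $s$ or more. In both cases $1\le|T|\le k$, and (3) shows that $T$ accepts the point and accepts only originally negative points.

*The case $k\le r$.* Use one stage, with one point on each $k$-face, and apply (i). This works for every $d$. Since the classes grow with $k$, it also proves the last assertion.

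*The case $k>r$, $\kappa=1$.* Keep one point on each $r$-face, and fix an $(r+1)$-face $G$. Give two extra points the faces $(\emptyset,\emptyset)$, $(G,\emptyset)$ and $(G,G)$ at three stages. Rule (i) gives them the labels $00$, $10$ and $11$, with all other labels arbitrary. So $W+1$ points are shattered. If $k\ge2d-s$, rule (ii) at the second stage supplies $01$, and $W+2$ points are shattered.

*The case $k>r$, $\kappa=2$.* The regular inclusion graph between levels $r$ and $s$ has a perfect matching $\pi$. Choose an $r$-face $Z$ and put $E=\pi(Z)$. Extend $Z$ to an $s$-face $B$ using a coordinate absent from $E$. Put $Y=\pi^{-1}(B)$ and $G=B\cup E$. Then $Y\ne Z$, and $G$ is an $(s+1)$-face.

Place $W-2$ *ordinary* points on the $r$-faces other than $Y$ and $Z$. At one stage they all move along $\pi$ to level $s$. Add four points as follows. The last column lists labelings supplied by (i), with unlisted labels arbitrary.

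| Stage | Ordinary level | $y_1$ | $y_2$ | $y_3$ | $e$ | Labels |
|---|---|---|---|---|---|---|
| 1 | $r$ | $\emptyset$ | $Z$ | $Y$ | $\emptyset$ | $y_1=e=0$ |
| 2 | $r$ | $Y$ | $Z$ | $Y$ | $\emptyset$ | $y_1=y_3,\ e=0$ |
| 3 | $r$ | $Y$ | $Z$ | $Y$ | $E$ | $y_1=y_3,\ e=1$ |
| 4 | $s$ | $B$ | $Z$ | $Y$ | $E$ | $y_2=y_3=0$ |
| 5 | $s$ | $B$ | $B$ | $Y$ | $E$ | $y_1=y_2,\ y_3=0$ |
| 6 | $s$ | $B$ | $B$ | $G$ | $E$ | $y_1=y_2,\ y_3=e=1$ |
| 7 | $s$ | $B$ | $G$ | $G$ | $E$ | $y_2=y_3=e=1$ |

Terms of size at most $s$ suffice, because $G\supset E$. Stages 2 and 3 cover $y_1=y_3$. Stages 4 and 5 cover $(y_1,y_3)=(1,0)$. Stages 1, 6 and 7 cover $(y_1,y_3)=(0,1)$. So $W+2$ points are shattered.

If $k\ge2d-s$, then $k\ge s+1$, and we add five points instead.

| Stage | Ordinary level | $y_1$ | $y_2$ | $y_3$ | $y_4$ | $e$ | Labels |
|---|---|---|---|---|---|---|---|
| 1 | $r$ | $Y$ | $Z$ | $Z$ | $Y$ | $\emptyset$ | $y_1=y_4,\ y_2=y_3,\ e=0$ |
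| 2 | $r$ | $Y$ | $Z$ | $Z$ | $Y$ | $E$ | $y_1=y_4,\ y_2=y_3,\ e=1$ |
| 3 | $s$ | $B$ | $Z$ | $Z$ | $Y$ | $E$ | $y=1000$ |
| 4 | $s$ | $B$ | $B$ | $Z$ | $Y$ | $E$ | $y=1100$ |
| 5 | $s$ | $B$ | $B$ | $B$ | $Y$ | $E$ | $y=1110$ |
| 6 | $s$ | $B$ | $G$ | $B$ | $B$ | $E$ | $y=0100$ |
| 7 | $s$ | $B$ | $G$ | $B$ | $G$ | $E$ | $y=0101$ |
| 8 | $s$ | $G$ | $G$ | $B$ | $G$ | $E$ | $y=1101$ |

Stages 1 and 2 cover $y=0000,1001,0110,1111$. Stages 3–8, together with their complements from (ii), cover the other twelve patterns. So $W+3$ points are shattered. □

Theorems 1–3 together give the main result.

**Corollary 1.** There is an absolute constant $d_0$ such that (1) holds for all $d\ge d_0$ and $1\le k\le2d$.

### 3.6. *An optimal proper learner*

Now let $d\ge1$ be arbitrary, and put $V=N_{\min(k,r)}$. Only finitely many classes have $d<d_0$, and each has finite dimension [1]. Hence $V\le VC(\mathscr C^d_k)\le V+O(1)$ for all $d$ and $k$.

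The algorithm draws three independent samples of size $n$.

In the first step it computes, for each of the $D$ terms, the largest value $a_T$ of $T$ on a negative example of the first sample, with $a_T=-1$ if there is none. It sorts the terms as $T_1,\dots,T_D$ by increasing $a_T$, and sets $f_j=\max_{i\le j}T_i$.

In the second step it computes the smallest value $\theta_j$ of $f_j$ on a positive example of the second sample, with $\theta_j=1$ if there is none. This gives candidates $h_j=P(f_j\ge\theta_j)$.

In the third step it returns a candidate with the fewest errors on the third sample.

The use of $D$ candidates follows [1]. Ordering them by the negative examples makes the families of terms nested, which saves a factor $D$. Each term is evaluated from a smaller one with one comparison, and all the $f_j$ then follow as prefix maxima. With unit-cost comparisons, the total time is $O(nD+D\log D)$.

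**Theorem 4.** For all $d\ge1$ and $1\le k\le2d$, this algorithm properly learns $\mathscr C^d_k$ in time $O(nD)$, with

$$n=O\!\left(\frac{V+\log(1/\delta)}\varepsilon\right).$$

No learner, proper or not, improves this sample size by more than an absolute factor.

*Proof.* Take $n=\lceil C(V+\log(1/\delta))/\varepsilon\rceil$ with $C$ a large absolute constant. Let the target be $P(f\ge\theta)$, and let $j$ be the number of terms with $a_T<\theta$. Every term of $f$ is among them, so $j\ge1$ and $f_j\ge f$.

The classifiers with threshold $\theta$, together with the empty concept, form a finite union-closed class of dimension $O(V)$. Its largest member rejecting the negative examples of the first sample is $g=P(f_j\ge\theta)$. By Proposition 2, $g$ has error at most $\varepsilon/8$ with probability at least $1-\delta/3$. Since $f_j\ge f$, we have $\theta_j\ge\theta$ and $h_j\le g$. So the false positives of $h_j$ have mass at most $\varepsilon/8$.

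Now condition on the first sample. If the positive region has mass at most $\varepsilon/8$, so do the false negatives. Otherwise let $v$ be the least number with

$$\Pr[x\text{ is positive and }f_j(x)\le v]\ge\varepsilon/8.$$

The second sample meets this event with probability at least $1-e^{-\varepsilon n/8}\ge1-\delta/3$. In that case $\theta_j\le v$, and the false negatives of $h_j$ have mass at most $\varepsilon/8$. Thus $h_j$ has error at most $\varepsilon/4$.

On the third sample, Chernoff bounds show that $h_j$ has empirical error at most $\varepsilon/2$, while every candidate of error above $\varepsilon$ has empirical error above $\varepsilon/2$. This fails with probability at most $(D+1)e^{-\varepsilon n/12}$. That is at most $\delta/3$, because $\log_2D\le2d\le V$. The same inequality absorbs the sorting time into $O(nD)$. Optimality follows from Theorem 3 and Proposition 1. □

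## 4. CONCLUSION

We have replaced the upper bound of Yang and Maragos by the exact VC dimension of the thresholded $k$-min–max functions, for every $k$ and all sufficiently large $d$. For all $d$ and $k$ we have also determined the sample complexity up to an absolute factor, and attained it with a faster proper learner.

We have not computed $d_0$, and the exact values for small $d$ remain open. Some restriction on $d$ is necessary. For $d=1$ and $k=2$, every concept is an interval or the complement of one, so four points cannot be shattered, although (1) would give $4$.
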